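\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\grad}{\mathsf{grad}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Stochastic Riemannian Bilevel Optimization without Transport:\\ Matching Bounds for Span Algorithms with Streaming Samples}
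\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Riemannian bilevel algorithm of Li and Ma avoids vector transport by design. Its rate is $\epsilon^{-2}$, against $\epsilon^{-1.5}$ for Euclidean variance reduction. We determine how far this design can go. We consider algorithms that combine sampled derivatives linearly within each tangent space, move by the exponential map, and discard their samples after each move. The samples are assumed smooth, and strongly convex in the lower-level variable. Suppose that the upper-level noise has a bounded $q$-th moment, $q\in[2,\infty]$, and that the cross-derivative is bounded below on all but $r$ of the noisy directions, $1\le r\le1/\epsilon$. We prove that, in the worst case over dimensions, reaching expected squared hypergradient norm $\epsilon$ takes
\[
\Theta\big(\epsilon^{-1}\,r\,(r\epsilon)^{-q/(2q-2)}\big)
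\]
samples. Under bounded variance, therefore, $\epsilon^{-2}$ is optimal for this class even when the noise is scalar and additive. Under bounded noise the optimal rate is $\sqrt r\,\epsilon^{-1.5}$. When $r=0$, the cross-derivative replaces the transport, and $\OO(\epsilon^{-1.5})$ is attained under bounded variance. The upper bounds contain no curvature constant and depend on the dimensions only through $r$.
\end{abstract}

\section{Introduction}
Hyperparameter tuning, meta-learning and robust estimation lead to nested problems whose variables may lie on manifolds. We study the stochastic problem
\begin{equation}\label{problem}
\begin{aligned}
&\min_{x\in\M}\ \Phi(x)=f(x,y^*(x)), && f(x,y)=\E_\xi F(x,y;\xi),\\
&\text{ s.t. } y^*(x)=\argmin_{y\in\N}g(x,y), && g(x,y)=\E_\zeta G(x,y;\zeta).
\end{aligned}
\end{equation}
Here $\M$ and $\N$ are complete Riemannian manifolds of dimensions $m$ and $n$, and $g(x,\cdot)$ is geodesically strongly convex. A random point $x$ is \emph{$\epsilon$-stationary} if $\E\|\grad\Phi(x)\|^2\le\epsilon$.

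\citet{li2024} proposed the algorithm RieSBO for \eqref{problem} and stated a complexity of order $\epsilon^{-2}$. They point out that Euclidean momentum methods reach order $\epsilon^{-1.5}$, and they set these methods aside because a Riemannian version would call for parallel or vector transport. Table~\ref{known} shows the resulting gap. It raises the question of what rate is possible when transports are excluded.

\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c|c}
\hline
Reference & \citet{li2024} & \citet{han2024} & \citet{khanduri2021}\\
\hline\hline
Domain & manifolds & manifolds & Euclidean\\
Each sample assumed smooth & no & yes & yes\\
Adds vectors from different points & no & no & yes\\
Samples, up to logarithms & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-1.5}$\\
\hline
\end{tabular}
\caption{Reported upper bounds for stochastic bilevel optimization.}\label{known}
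\end{table}

\subsection{Main results}
We call an algorithm \emph{transport-free} if it uses only sampled derivatives, linear combinations within one tangent space and the exponential map, and keeps no sample after a move (Definition~\ref{def:tf}). It may use arbitrary real coefficients, return to old points, and evaluate one sample at many points. RieSBO belongs to this class.

We assume that each sample is smooth and, at the lower level, strongly convex. Two parameters then determine the complexity. The first is the order $q\in[2,\infty]$ of the bounded moment of the noise in $\grad_xF$. The second is the number $r$ of \emph{uncoupled} noisy directions in $\T_x\M$, meaning those on which the cross-derivative of $G$ is not bounded below (Assumption~\ref{a:rank}). One may always take $r=m$. With $r_\epsilon=\min\{r,1/\epsilon\}$, put
\begin{equation}\label{rate}
\mathsf N_{r,q}(\epsilon)=\epsilon^{-1}\,r_\epsilon\,(r_\epsilon\epsilon)^{-\frac{q}{2q-2}}\quad(r\ge1),\qquad \mathsf N_{0,q}(\epsilon)=\epsilon^{-1.5},
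\end{equation}
where $q/(2q-2)=1/2$ for $q=\infty$.

Our first result is a lower bound (Theorem~\ref{thm:lower}). For every $r\ge1$ and every $q$, there is a problem of dimension $\OO(1/\epsilon)$ on which every transport-free algorithm needs $\Omega(\mathsf N_{r,q}(\epsilon))$ samples. For $r=1$ and $q=2$, the noise is a single two-valued scalar added to one coordinate of the gradient. This problem satisfies the assumptions of both \citet{li2024} and \citet{khanduri2021}. So the exponent of RieSBO cannot be improved within the class, on a problem that momentum solves with $\tilde\OO(\epsilon^{-1.5})$ samples.

Our second result is a transport-free algorithm, CalBO, which uses $\OO(\mathsf N_{r,q}(\epsilon))$ samples and oracle calls (Theorem~\ref{thm:upper}). It uses the bilevel structure in two ways. It tracks $y^*(x)$ without carrying any gradient estimate on $\N$. It also passes vectors from $\T_x\M$ to $\T_{x'}\M$ through a fixed space $\T_y\N$, by means of the cross-derivative. As a result, full coupling between the two levels gives a strictly better worst-case rate at $q=2$ than no coupling. Table~\ref{new} lists some special cases.

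\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c|c}
\hline
 & $q=2$ & $q=4$ & $q=\infty$\\
\hline\hline
$r\ge1$ & $\Theta(\epsilon^{-2})$ & $\Theta(r_\epsilon^{1/3}\epsilon^{-5/3})$ & $\Theta(r_\epsilon^{1/2}\epsilon^{-1.5})$\\
$r=0$ & $\OO(\epsilon^{-1.5})$ & $\OO(\epsilon^{-1.5})$ & $\OO(\epsilon^{-1.5})$\\
\hline
\end{tabular}
\caption{Sample complexity of transport-free algorithms under Assumptions~\ref{a:smooth}--\ref{a:rank}, in the worst case over dimensions. All other problem constants, including the condition number, are fixed.}\label{new}
\end{table}

\subsection{Related works}
\textbf{Bilevel optimization.} Besides \citet{li2024}, algorithms on manifolds were given by \citet{han2024} and, with first-order oracles, by \citet{dutta2024}. Recent Euclidean lower bounds concern the condition number and the cost of first-order oracles \citep{chen2025,gu2026}. They do not distinguish algorithms by their use of transport. We borrow the randomized Neumann series of \citet{ghadimi2018}, made unbiased by random truncation as in \citet{rhee2015}, and the lower-level predictor step of \citet{chen2022}.

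\textbf{Variance reduction on manifolds.} The standard methods transport a gradient estimate between iterates \citep{zhang2016,sato2019,zhou2019}. \citet{jiang2017} avoid transports by adding Euclidean gradients in an ambient space, an operation that our model excludes. The normalized steps of CalBO come from \citet{fang2018}, and its nested reference points from \citet{zhou2018}. Reweighting a sample to match known information is the calibration idea of survey sampling \citep{deville1992}. We analyze it by a leave-one-out argument in the style of \citet{mourtada2022}.

\textbf{Lower bounds.} In our convention for $\epsilon$, \citet{arjevani2023} prove $\Omega(\epsilon^{-2})$ when samples need not be smooth, and $\Omega(\epsilon^{-1.5})$ under mean-squared smoothness. The closest result to ours is that of \citet{drori2020}. They prove $\Omega(\epsilon^{-2})$ with additive noise for SGD with adaptive stepsizes, using a new noise direction at each step. Our bound also covers minibatches with arbitrary weights and shared samples, and it is tight in the number of noise directions and in their moments. We use the zero-chain idea of \citet{carmon2020}, and rare samples as in \citet{arjevani2023}. Unlike theirs, our rare samples carry no information about the chain.

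\section{Preliminaries on Riemannian Optimization without Transport}
Write $J(x,y;\zeta):\T_x\M\to\T_y\N$ for the cross-derivative of $G$, that is, the differential of $x\mapsto\grad_yG(x,y;\zeta)$. Write $J^*$ for its adjoint and $H(x,y;\zeta)$ for the Riemannian Hessian of $G$ in $y$. The corresponding derivatives of $g$ are $\bar J$ and $\bar H$. For a random vector $a$, put $\|a\|_{L^q}=(\E\|a\|^q)^{1/q}$.

\begin{definition}[Transport-free algorithm]\label{def:tf}
The algorithm stores points of $\M$ and $\N$, initially $x^0$ and $y^0$, and tangent vectors attached to them, initially none. It repeats the following operations in any order.
\begin{enumerate}[label=(O\arabic*),nosep]
\item Draw an independent sample $\xi$ or $\zeta$.
\item For stored $x,y$, stored vectors $u\in\T_x\M$, $w\in\T_y\N$ and an unexpired sample, compute and store one of $\grad_xF$, $\grad_yF$, $\grad_xG$, $\grad_yG$, $Ju$, $J^*w$, $Hw$. This is one oracle call.
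\item Store a linear combination of vectors attached to the same point.
\item Store $\Exp_p(v)$, where $v$ is attached to $p$. All samples drawn so far then expire.
\end{enumerate}
All choices and coefficients may depend on the past samples, on independent randomness, and even on the problem itself. The output is a stored point of $\M$.
\end{definition}

This is a linear-span model in each tangent space. It provides no coordinates, logarithm maps or random tangent directions. Dependence on the problem is allowed only to strengthen the lower bound. CalBO uses just the constants below and inner products of vectors attached to a common point.

We call a tensor field \emph{$L$-Lipschitz} if, for every geodesic segment of length $D$, its values at the two ends differ by at most $LD$ after parallel transport along the segment. Parallel transport appears only in the assumptions and proofs. Fix constants $0<\mu\le\ell$ and $\sigma,\Delta,\vartheta>0$.

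\begin{assumption}[Smoothness]\label{a:smooth}
The manifolds are complete and connected. Each $F(\cdot\,;\xi)$ is $C^1$, each $G(\cdot\,;\zeta)$ is $C^2$, and $\grad F$, $J$, $H$ are $\ell$-Lipschitz on $\M\times\N$. Everywhere,
\[
\|\grad_xf\|\le\ell,\qquad\|\grad_yF\|\le\ell,\qquad\|J\|\le\ell,\qquad\mu I\preceq H\preceq\ell I.
\]
Moreover, $\Phi(x^0)-\inf\Phi\le\Delta$ and $\|\grad_yg(x^0,y^0)\|\le\ell$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
The sampled derivatives are unbiased, and at every point
\[
\|\grad_xF-\grad_xf\|_{L^q}\le\sigma,\qquad\|\grad_yG-\grad_yg\|_{L^2}\le\sigma.
\]
\end{assumption}

\begin{assumption}[Uncoupled directions]\label{a:rank}
For each $(x,y)$ there is a subspace $V\subset\T_x\M$ that almost surely contains $\grad_xF-\grad_xf$ and the range of $J^*$. Almost surely, at most $r$ eigenvalues of $J^*J|_V$, counted with multiplicity, are smaller than $\vartheta^2$.
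\end{assumption}

The conditions on individual samples follow \citet{khanduri2021} and are stronger than those of \citet{li2024}. Assumption~\ref{a:rank} always holds with $r=m$. It holds with $r=0$ if $\|Ju\|\ge\vartheta\|u\|$ for all $u$. We impose no curvature bound, although global smoothness and strong convexity together restrict the geometry of $\N$ \citep{criscitiello2022}.

In Sections~\ref{s:est} and~\ref{s:alg}, $C$ denotes constants that depend only on $\mu,\ell,\sigma,\Delta,\vartheta$.

\section{Hypergradient estimation without transport}\label{s:est}
Define $\bar h(x,y)=\grad_xf-\bar J^*\bar H^{-1}\grad_yf$. The implicit function theorem gives $\mathrm Dy^*=-\bar H^{-1}\bar J$ and $\grad\Phi(x)=\bar h(x,y^*(x))$; see \citet[Section 3]{li2024}.

Draw an integer $\nu\ge0$ with $\Pr(\nu=j)=\pi_j:=\frac{\mu}{2\ell}(1-\frac\mu{2\ell})^j$, and independent samples $\xi,\zeta_0,\dots,\zeta_\nu$. With $\omega=(\nu,\xi,\zeta_0,\dots,\zeta_\nu)$, put
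\begin{equation}\label{estimator}
R=\frac1{\ell\pi_\nu}\prod_{i=1}^\nu\Big(I-\frac{H(\zeta_i)}{\ell}\Big),\qquad
h(x,y;\omega)=\grad_xF(\xi)-J(\zeta_0)^*R\,\grad_yF(\xi).
\end{equation}
Applying $R$ or evaluating $h$ takes at most $C$ samples and calls in expectation.

\begin{lemma}\label{l:est}
Under Assumptions~\ref{a:smooth} and~\ref{a:noise}, $\E R=\bar H^{-1}$ and $\E h=\bar h$. There is a constant $L$ with $\max\{1,\ell\}\le L\le C$ such that $\|R\|\le L$, $\|h\|_{L^q}\le L$, and every $h(\cdot\,;\omega)$ is $L$-Lipschitz. Moreover, $\grad\Phi$ is $C$-Lipschitz and
\begin{equation}\label{bias}
\|\bar h(x,y)-\grad\Phi(x)\|\le C\|\grad_yg(x,y)\|.
\end{equation}
\end{lemma}
\begin{proof}
Independence gives $\E R=\ell^{-1}\sum_{j\ge0}(I-\bar H/\ell)^j=\bar H^{-1}$, and then $\E h=\bar h$. The product in \eqref{estimator} has norm at most $(1-\mu/\ell)^\nu$. For $\nu\ge1$ its Lipschitz constant is at most $\nu(1-\mu/\ell)^{\nu-1}$. Both quantities are at most $C\pi_\nu$, which proves the claims on $R$ and $h$. The remaining claims hold because $\bar h$ is $L$-Lipschitz, $y^*$ is $(\ell/\mu)$-Lipschitz, and $\mu\dist(y,y^*(x))\le\|\grad_yg(x,y)\|$.
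\end{proof}

We now turn an estimate $v$ of $\bar h(x,y)$ into an estimate $v'$ of $\bar h(x',y')$. Put $\rho=r+1$. Put $\bar q=q$ if $r\ge1$, and $\bar q=\infty$ if $r=0$. The inputs are a batch size $B\ge\max\{2,\rho\}$, numbers $\tau,\gamma\in(0,1]$, and a bound $D\ge\dist((x,y),(x',y'))$.

Draw independent $\omega_1,\dots,\omega_B,\zeta$. Let $a_i=h(x,y;\omega_i)$ and $a_i'=h(x',y';\omega_i)$, with averages $\bar a$ and $\bar a'$. Define two linear maps on $\RR^B\times\T_y\N$:
\[
A(c,w)=\sum_ic_ia_i+\sqrt B\,J(x,y;\zeta)^*w,\qquad
A'(c,w)=\sum_ic_ia_i'+\sqrt B\,J(x',y;\zeta)^*w.
\]
Both cross-derivatives use the same point $y$. Put
\[
\lambda=4L^2(B/\rho)^{2/\bar q}+2BL^2D^2/\tau,\qquad M=AA^*+\lambda I.
\]
Run the conjugate gradient method in $\T_x\M$, starting from zero, until its iterate $\theta$ satisfies $\|M\theta-(v-\bar a)\|\le\gamma^2$. Return
\begin{equation}\label{transfer}
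v'=\bar a'+A'A^*\theta .
\end{equation}
This procedure uses only (O1)--(O3). Its analysis rests on the following inequality.

\begin{lemma}\label{l:self}
Let $b_1,\dots,b_B$, $B\ge2$, be independent copies of a random vector $b=b'+b''$, where $b'$ lies in a fixed subspace of dimension at most $\rho$, and $\rho\ge1$. Suppose that
\[
B\,\E\big[4\|b'\|^2\one\{2\|b'\|>1\}\big]\le\rho,\qquad B\,\E\|b''\|^2\le\beta .
\]
Let $s=\sum_i(b_i-\E b)$ and $Z=I+\sum_ib_ib_i^\top$. Then $X=s^\top Z^{-1}s$ satisfies $\E X\le144(\rho+\beta)$.
\end{lemma}
\begin{proof}
Put $\kappa=\rho+\beta$. Suppose first that $\|b\|\le1$. Let $e_i=b_i-\E b$ and
\[
\theta=Z^{-1}s,\quad\theta_i=(Z-b_ib_i^\top)^{-1}(s-e_i),\quad\Pi_i=b_i^\top Z^{-1}b_i,\quad p_i=e_i^\top Z^{-1}b_i .
\]
Then $\Pi_i\le1/2$. The sum $\sum_i\Pi_i$ is the trace of $I-Z^{-1}$, a matrix dominated both by $I$ and by $\sum_ib_ib_i^\top$. Use the first bound on the fixed subspace and the second on its orthogonal complement. This gives $\E\sum_i\Pi_i\le\kappa$.

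Since $\sum_i((\E b)^\top Z^{-1}b_i)^2\le\|\E b\|^2\le1$, we obtain $\E\sum_ip_i^2\le2\kappa+2\le4\kappa$. Also $\sum_i\langle b_i,\theta\rangle^2\le X$. Finally, $\sum_ie_ie_i^\top\preceq\sum_ib_ib_i^\top+ss^\top/B$ gives $\sum_ie_i^\top Z^{-1}e_i\le\sum_i\Pi_i+X/2$.

The identity $Z(\theta-\theta_i)=e_i-b_i\langle b_i,\theta_i\rangle$ implies $(1-\Pi_i)\langle b_i,\theta_i\rangle=\langle b_i,\theta\rangle-p_i$. As $\theta_i$ is independent of $e_i$,
\begin{align*}
\E X&=\E\sum_i\langle e_i,\theta-\theta_i\rangle=\E\sum_i\big(e_i^\top Z^{-1}e_i-p_i\langle b_i,\theta_i\rangle\big)\\
&\le\kappa+\tfrac12\E X+2\,\E\sum_i|p_i|\big(|\langle b_i,\theta\rangle|+|p_i|\big)
\le9\kappa+\tfrac12\E X+4\sqrt{\kappa\,\E X}.
\end{align*}
Hence $\E X\le100\kappa$.

In general, split $b$ into $b\one\{\|b\|\le1\}$ and $b\one\{\|b\|>1\}$, and split $s=s_1+s_2$ into the corresponding centered sums. Deleting terms decreases $Z$, so the bounded case gives $\E s_1^\top Z^{-1}s_1\le100\kappa$. Moreover,
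\[
\|b\|^2\one\{\|b\|>1\}\le4\|b'\|^2\one\{2\|b'\|>1\}+4\|b''\|^2 .
\]
Thus $\E s_2^\top Z^{-1}s_2\le\E\|s_2\|^2\le4\kappa$. Minkowski's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{l:transfer}
Under Assumptions~\ref{a:smooth}--\ref{a:rank}, for fixed inputs, the vector \eqref{transfer} satisfies
\[
\|v'-\bar h(x',y')\|_{L^2}\le\sqrt{1+\tau}\,\|v-\bar h(x,y)\|+C\Big(\gamma^2+\frac1{\sqrt\rho}\Big(\frac\rho B\Big)^{1-1/\bar q}+D\sqrt{\frac{\rho}{\tau B}}\Big).
\]
\end{lemma}
\begin{proof}
Identify $\T_{x'}\M$ with $\T_x\M$ by parallel transport along a minimizing geodesic. Then $\|A'-A\|^2\le2BL^2D^2\le\tau\lambda$. By Cauchy--Schwarz, for all vectors $p$ and $c$,
\begin{equation}\label{cs}
\|p+(A'-A)c\|^2\le(1+\tau)(\|p\|^2+\lambda\|c\|^2).
\end{equation}
Put $\phi=\bar a-\bar h(x,y)$, $\phi'=\bar a'-\bar h(x',y')$ and $e=M\theta+\phi$. Then $\|e\|\le\|v-\bar h(x,y)\|+\gamma^2$. With $S=AA^*M^{-1}$,
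\[
v'-\bar h(x',y')=(\phi'-\phi)+\big[Se+(A'-A)A^*M^{-1}e\big]+\big[(I-S)\phi-(A'-A)A^*M^{-1}\phi\big].
\]
The first term is a centered average, so $\|\phi'-\phi\|_{L^2}\le LD/\sqrt B$. For every vector $p$ we have $\lambda\|A^*M^{-1}p\|^2=\langle p,S(I-S)p\rangle$. By \eqref{cs}, the squared norms of the two brackets are therefore at most
\[
(1+\tau)\langle e,Se\rangle\le(1+\tau)\|e\|^2\qquad\text{and}\qquad(1+\tau)\lambda\langle\phi,M^{-1}\phi\rangle .
\]
In view of the definition of $\lambda$, it remains to show that $\E\langle\phi,M^{-1}\phi\rangle\le C\rho/B^2$.

Condition on $\zeta$. Put $J=J(x,y;\zeta)$, $\Lambda=\lambda I+BJ^*J$ and $b_i=\Lambda^{-1/2}a_i$. The quantity $X$ of Lemma~\ref{l:self} then equals $B^2\langle\phi,M^{-1}\phi\rangle$. Let $P$ project onto the eigenvectors of $J^*J$ with eigenvalues at least $\vartheta^2$, and split
\[
b_i'=\Lambda^{-1/2}(I-P)a_i,\qquad b_i''=\Lambda^{-1/2}Pa_i .
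\]
We have $B\,\E\|b_i''\|^2\le L^2/\vartheta^2$. Since $a_i\in\grad_xf+V$, Assumption~\ref{a:rank} places $(I-P)a_i$ in a fixed subspace of dimension at most $r+1$. If $r=0$, this vector is deterministic. In all cases $\|(I-P)a_i\|_{L^{\bar q}}\le L$. Thus $\E(2\|b_i'\|)^{\bar q}\le\rho/B$ if $\bar q<\infty$, and $2\|b_i'\|\le1$ if $\bar q=\infty$. Lemma~\ref{l:self} gives $\E X\le C\rho$.
\end{proof}

\section{Stochastic Algorithm CalBO and Its Convergence}\label{s:alg}
Fix a small step length $\gamma>0$, and put $K=2\lceil\gamma^{-2}\rceil$ and $b=\lceil1/\gamma\rceil$. Let $\bar\jmath$ be the least nonnegative integer with $4^{\bar\jmath}\rho\gamma^2\ge1$. The \emph{level} of iteration $k$ is the largest $j\le\bar\jmath$ such that $2^j$ divides $k$. For $j<\bar\jmath$, put
\[
B_*=\rho(\rho\gamma^2)^{-\frac{\bar q}{2\bar q-2}},\qquad
B_j=\big\lceil(3/2)^jB_*+(2/5)^{\bar\jmath-j}\gamma^{-2}\big\rceil,\qquad
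\tau_j=(3/4)^{\bar\jmath-j}.
\]
A \emph{corrector step} at $(x,y)$ replaces $y$ by $\Exp_y(-\gamma\hat p)$, where $\hat p$ is the average of $b$ fresh copies of $\grad_yG(x,y;\zeta)$.

\begin{algorithm}[ht]
\caption{\textbf{Cal}ibrated \textbf{B}ilevel \textbf{O}ptimization (\textbf{CalBO})}\label{alg}
Update $y^0$ by $\lceil\frac2{\gamma\mu}\log\frac1\gamma\rceil$ corrector steps with $x=x^0$\;
\For{$k=0,\dots,K-1$}{
Let $j$ be the level of $k$\;
\eIf{$j=\bar\jmath$}{
Let $v^k$ be the average of $\lceil\gamma^{-2}\rceil$ fresh copies of $h(x^k,y^k;\omega)$\;}{
Compute $v^k$ from $v^{k-2^j}$ by \eqref{transfer}, with $B=B_j$, $\tau=\tau_j$, and $D$ equal to the total length of the steps taken in iterations $k-2^j,\dots,k-1$\;}
Set $u^k=-\gamma v^k/\|v^k\|$, or $u^k=0$ if $v^k=0$\;
Let $w^k$ be the average of $b$ fresh copies of $-RJ(\zeta_0)u^k$ at $(x^k,y^k)$\;
Set $x^{k+1}=\Exp_{x^k}(u^k)$ and $\hat y^k=\Exp_{y^k}(w^k)$\;
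Obtain $y^{k+1}$ by one corrector step at $(x^{k+1},\hat y^k)$\;}
Output $x^k$, with $k$ uniform among the $K/2$ indices with the smallest $\|v^k\|$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:smooth}--\ref{a:rank} hold with $r\ge0$ and $q\in[2,\infty]$, and let $\epsilon\in(0,1]$. There is $c>0$, depending only on $\mu,\ell,\sigma,\Delta,\vartheta$, such that CalBO with $\gamma=c\sqrt\epsilon$ is transport-free and returns an $\epsilon$-stationary point. Its expected numbers of samples, gradients, Jacobian-vector products and Hessian-vector products are each at most $C\,\mathsf N_{r,q}(\epsilon)$.
\end{theorem}

We first show that the lower-level solution is tracked to accuracy $\gamma$ with only $\OO(1/\gamma)$ samples per iteration.

\begin{lemma}\label{l:track}
Under Assumptions~\ref{a:smooth} and~\ref{a:noise}, for sufficiently small $\gamma$, we have $\|\grad_yg(x^k,y^k)\|_{L^2}\le C\gamma$ for all $k$. The total length of the steps in any one iteration also has $L^2$ norm at most $C\gamma$.
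\end{lemma}
\begin{proof}
Expectations in the first two paragraphs are conditional on the past, and tangent spaces are identified by parallel transport along the step.

Consider a corrector step from a point where $\grad_yg=p$. Write $\hat p=p+e$, so that $\E e=0$ and $\E\|e\|^2\le\sigma^2\gamma$. The new gradient is $p^+=p-\gamma\tilde H\hat p$, where $\tilde H$ is the average Hessian along the step. It satisfies $\mu I\preceq\tilde H\preceq\ell I$ and $\|\tilde H-\bar H\|\le\ell\gamma\|\hat p\|$. Since $\E\langle p,\bar He\rangle=0$, for small $\gamma$,
\begin{equation}\label{corr}
\E\|p^+\|^2\le(1-2\gamma\mu)\|p\|^2+2\ell\gamma^2\|p\|\,\E[\|\hat p\|\|e\|]+\ell^2\gamma^2\E\|\hat p\|^2
\le(1-\gamma\mu)\|p\|^2+C\gamma^3 .
\end{equation}

Next consider the step $(u^k,w^k)$. We have $\|w^k\|\le C\gamma$. The vector $\bar Ju^k+\bar Hw^k$ has mean zero and second moment at most $C\gamma^2/b\le C\gamma^3$. The new gradient $p^+$ differs from $p+\bar Ju^k+\bar Hw^k$ by at most $C\gamma^2$, because $\bar J$ and $\bar H$ are Lipschitz. Young's inequality gives
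\begin{equation}\label{pred}
\E\|p^+\|^2\le(1+\gamma\mu/2)\|p\|^2+C\gamma^3 .
\end{equation}

Put $P_k=\E\|\grad_yg(x^k,y^k)\|^2$. By \eqref{corr}, the initial corrector steps give $P_0\le C\gamma^2$. By \eqref{corr} and \eqref{pred}, $P_{k+1}\le(1-\gamma\mu/2)P_k+C\gamma^3$. Hence $P_k\le C\gamma^2$ for all $k$. The second claim follows because $\|\hat p\|_{L^2}\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm uses only (O1)--(O4), and never uses a sample after a move.

\emph{Estimation error.} Put $e_k=\|v^k-\bar h(x^k,y^k)\|_{L^2}$. At level $\bar\jmath$ we have $e_k\le L\gamma$. At a level $j<\bar\jmath$ we have $4^{\bar\jmath}\rho\gamma^2<4$, and $\|D\|_{L^2}\le C2^j\gamma$ by Lemma~\ref{l:track}. The choice of $B_j$ and $\tau_j$ gives
\[
\frac1{\sqrt\rho}\Big(\frac\rho{B_j}\Big)^{1-1/\bar q}\le\gamma\,(2/3)^{j/2},\qquad
\frac{4^j\gamma^2\rho}{\tau_jB_j}\le4\gamma^2(5/6)^{\bar\jmath-j}.
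\]
Apply Lemma~\ref{l:transfer} conditionally on the past, and then Minkowski's inequality:
\[
e_k\le\sqrt{1+\tau_j}\,e_{k-2^j}+C\gamma\big(\gamma+(2/3)^{j/2}+(5/6)^{(\bar\jmath-j)/2}\big).
\]
The level of $k-2^j$ exceeds $j$, so each level occurs at most once when this recursion is unrolled. As $\sum_j\tau_j\le3$ and $\bar\jmath\gamma\le C$, we get $e_k\le C\gamma$. With \eqref{bias} and Lemma~\ref{l:track}, the error $\delta_k=\|v^k-\grad\Phi(x^k)\|$ satisfies $\E\delta_k^2\le C\gamma^2$.

\emph{Stationarity.} Lemma~\ref{l:est} gives $\Phi(x^{k+1})\le\Phi(x^k)-\gamma\|v^k\|+\gamma\delta_k+C\gamma^2$. Summing over $k$,
\[
\frac1K\sum_k\|v^k\|\le C\gamma+\frac1K\sum_k\delta_k .
\]
At the output index, $\|v^k\|$ is at most twice the left side. The expectation of $\delta_k^2$ at that index is at most $\frac2K\sum_k\E\delta_k^2$. Hence the output satisfies $\E\|\grad\Phi\|^2\le C\gamma^2$, which is at most $\epsilon$ for small $c$.

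\emph{Cost.} The initial corrector steps cost $C\gamma^{-2}\log(1/\gamma)$, and the other lower-level updates cost $C\gamma^{-3}$ in total. If $\bar\jmath=0$, the vectors $v^k$ cost $C\gamma^{-4}$, which is the claimed bound because $\rho\gamma^2\ge1$.

Otherwise $B_*\ge\sqrt\rho/\gamma$. A product with $M$ needs two oracle calls, since the $a_i$ are stored. If $\kappa_M$ is the condition number of $M$, the conjugate gradient method stops within $C\sqrt{\kappa_M}\log(2+\kappa_M\|v-\bar a\|/\gamma^2)$ products. Here $\E\kappa_M\le CB_j\le C\gamma^{-3}$ and $\E\|v-\bar a\|\le C$. By the Cauchy--Schwarz and Jensen inequalities, the expected number of products is at most $C\sqrt{B_j}\log(1/\gamma)\le CB_j$. At most $2K/2^j$ iterations have level $j$. So the expected cost of all the $v^k$ is at most
\[
CK\Big(2^{-\bar\jmath}\gamma^{-2}+\sum_{j<\bar\jmath}2^{-j}B_j\Big)\le CK\big(B_*+\sqrt\rho/\gamma\big)\le C\,\mathsf N_{r,q}(\epsilon).\qedhere
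\]
\end{proof}

\section{A Hard Problem and the Matching Lower Bound}
The auxiliary notation in this section is independent of Sections~\ref{s:est} and~\ref{s:alg}, and $C$ now denotes absolute constants.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $r\ge1$, $q\in[2,\infty]$ and $0<\epsilon\le c_0\min\{\ell\Delta,\ell^2,\sigma^2\}$, and put $\bar r=\min\{r,\sigma^2/\epsilon\}$. There is a problem satisfying Assumptions~\ref{a:smooth}--\ref{a:rank} on which every transport-free algorithm with an $\epsilon$-stationary output draws, in expectation, at least
\[
c_0\,\frac{\min\{\ell\Delta,\ell^2\}}{\epsilon}\;\bar r\,\Big(\frac{\sigma^2}{\bar r\epsilon}\Big)^{\frac q{2q-2}}
\]
samples $\xi$. The noise is additive, $\N=\RR$, and $\M$ is Euclidean of dimension at most $\bar r+\min\{\ell\Delta,\ell^2\}/\epsilon$.
\end{theorem}

The construction starts from one observation. On the saddle $\frac12z^2-\frac12v^2$, a gradient step with any real stepsize $c$ multiplies $zv$ by $1-c^2$. Making $v$ large therefore forces $z$ to be small. We build a chain of such saddles, in which passing to the next link requires both $z$ and $v$ to be large. Only a rare sample can increase $z$ independently of $v$, and without transport that direction cannot be carried to the next link.

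\subsection{Construction}
Let $x=(t,u)\in\RR^d\times\RR^K$ with $K\ge2$. Put $z=\sqrt d\,t$, $v_l=u_l-12$ and $U=4000$. We also use the constant $u_0=U+13$. Write $a_+=\max\{a,0\}$, coordinatewise for vectors.

Define functions $\varphi,\psi,\theta$ that vanish at zero and satisfy
\[
\varphi'(a)=\min\{a,2-a\}_+,\qquad\psi'(a)=\min\{10a,1\}_+,\qquad\theta'(a)=\min\{1,2-|a|\}_+ .
\]
Thus $\varphi(a)=a_+^2/2$ for $a\le1$, $\varphi(a)=1$ for $a\ge2$, $\theta(a)=a$ for $|a|\le1$, and $|\theta|\le3/2$. The function
\[
Q(t)=\frac1d\sum_i\varphi(z_i)\in[0,1]
\]
is a smoothed fraction of large coordinates of $z$. Its gradient has norm at most $1$ and is $1$-Lipschitz.

Let $p(0)=0$, and let $p'$ interpolate linearly the values $0,\frac32,0,U,0$ at the points $0$, $6$, $12$, $12+U$, $12+U+\frac1{5U}$, and vanish elsewhere. Then $p(12)=9$, and $p'(u_l)=v_l$ for $0\le v_l\le U$. With $p_U=9+U^2/2$, we have $\sup p=p_U+0.1$. Put $p^-(a)=(-a)_+^2/8$, $p^\circ(a)=8(a-13)_+^2$, and
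\[
S_j^+=\sum_{l>j}p(u_l),\qquad S_j^-=\sum_{l>j}p^-(u_l),\qquad S_j^\circ=\sum_{l>j}p^\circ(u_l).
\]
Fix smooth monotone functions $\chi,w,\Gamma_1,\Gamma_2$ with values in $[0,1]$, and $h$ with values in $[0,25]$, as follows.
\begin{itemize}[nosep]
\item $\chi=1$ on $(-\infty,4]$, $\chi=0$ on $[8,\infty)$, and $|\chi'|\le1/2$.
\item $w(u_l)=0$ for $v_l\le U/4$, $w(u_l)=1$ for $v_l\ge U/2$, and $|w'|\le1$.
\item $\Gamma(t)=\Gamma_1(Q)\Gamma_2(\|t_+\|^2)$ is $0$ if $Q\le0.6$ or $\|t_+\|\ge20$, and is $1$ if $Q\ge0.9$ and $\|t_+\|\le16$.
\item $h'=-1$ on $[-8,13]$, $|h'|\le1$, and $h'$ has compact support.
\end{itemize}
Since $\varphi'(a)\le a_+$, we have $\sqrt d\,|\partial\Gamma/\partial t_i|\le C(z_i)_+$. Choose an absolute constant $\eta\in(0,1/201]$ such that $25\eta\sqrt d\,|\partial\Gamma/\partial t_i|\le(z_i)_+/2$. For $0\le j<K$, define
\begin{align*}
\psi_j&=\psi\big(p(u_j)-p_U+\tfrac12-Q\big),\\
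\delta_j&=\theta\big(\theta(\psi_j+S_j^+)-S_j^-\big)\,\chi(S_j^+)\,\chi(S_j^-),\\
\omega_j&=\eta\,\Gamma(t)\,h(u_{j+1})\,\chi(S_j^\circ),
\end{align*}
and
\begin{equation}\label{W}
W(x)=(p_U+2)K+\frac12\|t_+\|^2+\sum_{l=1}^K\big(p^-(u_l)-p(u_l)\big)+\sum_{j=0}^{K-1}w(u_j)(\delta_j+\omega_j).
\end{equation}
The term $\delta_j$ flattens the end of saddle $j$ when $Q$ is small, and it fades as later coordinates move. The term $\omega_j$ starts coordinate $j+1$ when $Q$ is large. We say that \emph{gate $j$ is open} if $\Gamma(t)w(u_j)\neq0$. Note that
\begin{equation}\label{psi}
0\le\psi_j\le0.6,\qquad\text{and}\qquad\psi_j>0\ \Longrightarrow\ Q<0.6\text{ and }w(u_j)=1.
\end{equation}

Let $j(x)$ be the largest $j\in\{0,\dots,K-1\}$ with $v_j>2$. Near $x$, only the term $j(x)$ of the last sum in \eqref{W} can be nonzero. Indeed, $S_j^+,S_j^\circ>8$ for $j<j(x)$, and $w$ vanishes near $u_j$ for $j>j(x)$. We call it the \emph{active term}.

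Finally, let $\Psi(a)=a$ for $a\le A$ and $\Psi(a)=2\sqrt{Aa}-A$ for $a\ge A$, where $A=C_1K$ for a large absolute constant $C_1$. The unscaled objective is
\[
\hat f(x)=\Psi(W(x))-\frac7{\sqrt d}\sum_it_i .
\]

\subsection{Analysis}
The proof of Theorem~\ref{thm:lower} uses three lemmas. The first describes the partial derivatives
\[
a_i=\sqrt d\,\frac{\partial W}{\partial t_i},\qquad b_l=-\frac{\partial W}{\partial u_l}.
\]

\begin{lemma}\label{l:der}
Let $j=j(x)$ and $s=1+w(u_j)\,\partial\delta_j/\partial Q$. Then $s\in[0,1]$, and $s=1$ if $Q\ge0.6$. Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item $a_i=(z_i)_+-(1-s)\varphi'(z_i)+\tilde a_i$, where $|\tilde a_i|\le(z_i)_+/2$, and $\tilde a_i=0$ if $\Gamma(t)=0$.
\item Let $l>j$ and $v_l\le2$. Then $b_l=b_l^0+b_l^1$, where $b_l^1=-w(u_j)\,\partial\omega_j/\partial u_l$ lies in $[0,1]$ and vanishes if $\Gamma(t)=0$. If $v_l>0$, then $b_l^0=v_l$ and $s=1$. If $v_l\le0$, then $0\le b_l^0\le s|v_l|/2$. If $u_l\le-8$, then $b_l^0\ge2$.
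\item If $u_l=0$ and gate $l-1$ is closed, then $b_l=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta_1',\theta_2'\in[0,1]$ be the derivatives of the inner and outer copies of $\theta$ in $\delta_j$. Then $s=1-w\psi'\theta_1'\theta_2'\chi(S_j^+)\chi(S_j^-)$. Together with \eqref{psi}, this gives the claims on $s$. Part (a) follows from the choice of $\eta$ and the fact that $\nabla\Gamma=0$ wherever $\Gamma=0$.

For (b), both $h$ and $\chi$ are nonnegative and nonincreasing, and $0\le(p^\circ)'(u_l)\le16$. Hence $0\le b_l^1\le\eta(1+25\cdot8)\le1$. If $v_l>0$, then $S_j^+>9$, so $\delta_j$ vanishes near $x$. This gives $b_l^0=v_l$ and $s=1$. Otherwise,
\[
b_l^0=p'(u_l)\Big[1-w\frac{\partial\delta_j}{\partial S_j^+}\Big]\quad(0\le u_l\le12),\qquad
b_l^0=\frac{|u_l|}4\Big[1+w\frac{\partial\delta_j}{\partial S_j^-}\Big]\quad(u_l\le0).
\]
Both prefactors lie in $[0,|v_l|/4]$. We show that both brackets lie in $[0,2s]$.

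If $\theta_1'\ne0$, then $S_j^+<2$. If $\theta_2'\neq0$, then $S_j^-<7/2$. So in each derivative $\partial\delta_j/\partial S_j^\pm$, at most one of the two terms from the product rule is nonzero, and its absolute value is at most $1$. The brackets thus lie in $[0,2]$, which suffices when $s=1$. When $s<1$, we have $\theta_1',\theta_2'\ne0$ and $w=1$, and both factors $\chi$ equal $1$ locally. The brackets are then $1-\theta_1'\theta_2'$ and $1-\theta_2'$, both at most $1-\psi'\theta_1'\theta_2'=s$. If $u_l\le-8$, then $S_j^-\ge8$, so $b_l^0=|u_l|/4\ge2$.

For (c), the derivatives of $p,p^-,p^\circ$ vanish at $0$, and $w$ vanishes near $0$. The only remaining contribution comes from $h(u_l)$, and it contains the factor $\Gamma(t)w(u_{l-1})$.
\end{proof}

The second lemma shows that $\hat f$ is regular and that its gradient stays large until the chain is finished.

\begin{lemma}\label{l:reg}
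The gradient of $\hat f$ is $L_0$-Lipschitz for an absolute constant $L_0$. Also $\|\nabla\hat f\|\le C\sqrt K$ and $\hat f(0)-\inf\hat f\le CK$. If $u_K=0$, then $\|\nabla\hat f(x)\|\ge\eta$.
\end{lemma}
\begin{proof}
The active term is a fixed bounded function, with bounded Lipschitz gradient, of $Q,u_j,u_{j+1}$ and the four quantities $\|t_+\|^2,S_j^+,S_j^-,S_j^\circ$. Each of these four is nonnegative with $C$-Lipschitz gradient, so its squared gradient norm is at most $C$ times its value. The active term does not depend on such a quantity once it exceeds $400$. Hence the active term has gradient of norm at most $C$, and $\nabla W$ is $C$-Lipschitz.

Put $W_0=\frac12\|t_+\|^2+\sum_lp^-(u_l)$. Then $0\le W_0\le W\le W_0+CK$. In particular $W$ is nonnegative and smooth, so $\|\nabla W\|^2\le CW$. Since $\Psi'(a)=\min\{1,\sqrt{A/a}\}$ and $|\Psi''(a)|\le1/a$, the first two claims follow. For $A\ge25$ we have $\hat f\ge\Psi(\frac12\|t_+\|^2)-7\|t_+\|\ge-49/2$. As $\hat f(0)\le CK$, the third claim follows.

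For the last claim, suppose first that $W>A$. Differentiating $W$ in the direction $(t_+,-(-u)_+)$, whose norm is at most $\sqrt{8W_0}$, gives $\|\nabla W\|\ge\sqrt{W_0/2}-C$. For large $C_1$ we have $W_0\ge W/2$. Therefore $\|\nabla\hat f\|\ge\sqrt A/2-C-7\ge1$.

Now let $W\le A$. We may assume $\|\nabla_t\hat f\|<1$, that is, $\frac1d\sum_i(a_i-7)^2<1$. If $z_i<2$, then $a_i\le3$ by Lemma~\ref{l:der}(a). So at most $d/16$ coordinates have $z_i<2$, and $Q\ge15/16$. It follows that $s=1$ and $a_i\ge(z_i)_+/2$, whence $\|t_+\|\le16$. Thus $\Gamma(t)=1$.

Let $j$ be the largest index with $v_j>1$. Since $u_K=0$, we have $0\le j<K$.
\begin{itemize}[nosep]
\item If $v_j\le2$, then $j>j(x)$, and $b_j>1$ by Lemma~\ref{l:der}(b).
\item If $2<v_j\le U/2$, then $j=j(x)\ge1$ and $b_j=v_j-w'(u_j)(\delta_j+\omega_j)$. This is at least $2$, because $|\delta_j+\omega_j|\le5/2$ and $w'(u_j)=0$ for $v_j\le U/4$.
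\item If $v_j>U/2$, then $j=j(x)$, $w(u_j)=1$, $S_j^\circ=0$ and $u_{j+1}\le13$. If $u_{j+1}\ge-8$, then $b_{j+1}\ge b_{j+1}^1=\eta$. Otherwise $b_{j+1}\ge b_{j+1}^0\ge2$.\qedhere
\end{itemize}
\end{proof}

The third lemma is the barrier. For $1\le k<K$, define the set of exceptional coordinates
\[
I_k(x)=\{i:\ z_i>0\text{ and }z_iv_k>500\}.
\]

\begin{lemma}\label{l:barrier}
Suppose that $u_l=0$ for all $l>k$ and that $|I_k(x)|\le d/4$. Then gate $k$ is closed at $x$. For every $c\in\RR$, the point $x'=x-c\nabla W(x)$ satisfies $I_k(x')\subset I_k(x)$ or $|I_k(x')|\le d/8$.
\end{lemma}
\begin{proof}
Write $v=v_k$ and $I=I_k$. The step gives $z_i'=z_i-ca_i$ and $v'=v+cb_k$. If $z_i\le0$, then $a_i=0$ and $i\notin I(x')$. So we consider only coordinates with $z_i>0$. Observe that
\begin{equation}\label{saddle}
v>0,\quad a_i=sz_i,\quad b_k=sv\qquad\Longrightarrow\qquad z_i'v'=(1-c^2s^2)z_iv\le z_iv .
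\end{equation}

\emph{Case 1: $v>2$.} Here $j(x)=k$. With the later coordinates held at zero, the active term equals $\psi_k+\eta h(0)\Gamma(t)w(u_k)$. If $v\le U/4$, the gate is closed and this term vanishes to first order. So \eqref{saddle} applies with $s=1$.

If $v>U/4$, then $z_i\le1/2$ for all $i\notin I(x)$, so $Q\le1/4+1/8$. Hence $\Gamma$ vanishes near $t$, and the gate is closed. With $s=1-\psi'$, we have $b_k=sp'(u_k)$, and $a_i=sz_i$ for $i\notin I(x)$. If $v\le U$, then $p'(u_k)=v$. If $v>U$, the argument of $\psi$ is at least $1/8$, so $s=0$. Thus \eqref{saddle} applies to all $i\notin I(x)$, and $I(x')\subset I(x)$.

\emph{Case 2: $v\le2$ and $\Gamma(t)=0$.} The gate is closed, and $j(x)<k$. If $v>0$, Lemma~\ref{l:der} shows that \eqref{saddle} applies with $s=1$. If $v\le0$, it gives $0\le b_k\le s|v|/2$ and $a_i\ge sz_i$. Then $v'>0$ forces $cs>2$, and so $z_i'<0$. Hence $I(x')=\emptyset$.

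\emph{Case 3: $v\le2$ and $\Gamma(t)\neq0$.} The gate is closed because $w(u_k)=0$. Now $s=1$, $\|t_+\|\le20$, and $z_i/2\le a_i\le3z_i/2$. Moreover, $0\le b_k\le|v|/2+1$ if $v\le0$, and $v\le b_k\le3$ if $v>0$.

Let $i\in I(x')$, so that $z_i'>0$ and $v'>0$. If $c\ge0$, then $c<2$, which gives $z_i'\le z_i$ and $v'\le8$. If $c<0$, then $v>0$ and $|c|<1$, which gives $z_i'\le5z_i/2$ and $v'\le2$. In both cases $500<8z_i$, so $z_i>62$. Since $\sum_i(z_i)_+^2\le400d$, we obtain $|I(x')|\le400d/62^2\le d/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The problem.} For a small absolute constant $c_1$, put
\[
\alpha=\frac{2\sqrt\epsilon}\eta,\quad\lambda=\frac{L_0\alpha}\ell,\quad
K=\Big\lfloor\frac{c_1\min\{\ell\Delta,\ell^2\}}\epsilon\Big\rfloor,\quad
d=\min\Big\{r,\Big\lfloor\frac{\sigma^2}{(14\alpha)^2}\Big\rfloor\Big\},\quad
\pi=\Big(\frac{14\alpha\sqrt d}\sigma\Big)^{\frac q{q-1}} .
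\]
For small $c_0$ we have $K\ge2$, $d\ge1$ and $\pi\le1$. Let $e_1,\dots,e_d$ be the standard basis of $\RR^d$. Let $\xi=(7\alpha\sqrt d/\pi)e_i$ with probability $\pi/d$ for each $i$, and $\xi=0$ otherwise. Take $x^0=0$, $y^0=0$ and
\[
F(x,y;\xi)=\alpha\lambda\,\Psi(W(x/\lambda))-\langle\xi,t\rangle,\qquad G(x,y;\zeta)=\frac\mu2y^2 .
\]
Then $\Phi(x)=\alpha\lambda\hat f(x/\lambda)$, and Lemma~\ref{l:reg} gives Assumption~\ref{a:smooth} when $c_1$ is small. Assumption~\ref{a:noise} holds because $\|\xi-\E\xi\|_{L^q}\le2\|\xi\|_{L^q}=\sigma$. Assumption~\ref{a:rank} holds with $V=\RR^d\times\{0\}$.

If $u_K=0$, then $\|\nabla\Phi\|^2\ge4\epsilon$. So an $\epsilon$-stationary output has $u_K\ne0$ with probability at least $3/4$. Fix a run with this property, and measure all points in units of $\lambda$.

\emph{The gates open in order.} The derivatives of $G$ contribute only zero vectors to $\T\M$. So every vector attached to $x$ is a linear combination of $\nabla W(x)$ and the samples $\xi$ evaluated at $x$. Let $T_j$ be the time at which a point with gate $j$ open is first stored. No gate is open at $x^0$.

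By Lemma~\ref{l:der}(c), coordinate $u_l$ remains zero in all stored points and vectors until an oracle call is made at a point where gate $l-1$ is open. Gate $l$ cannot be open while $u_l=0$. Hence $T_0<\dots<T_{K-1}<\infty$, and all points stored up to and including time $T_k$ have $u_l=0$ for $l>k$.

\emph{Each gate needs new rare samples.} Fix $1\le k<K$. Let $S$ be the set of indices $i$ such that a nonzero multiple of $e_i$ is drawn between $T_{k-1}$ and $T_k$. Suppose that $|S|\le d/8$. We show by induction that every point stored up to and including time $T_k$ satisfies
\begin{equation}\label{inv}
|I_k(x)\setminus S|\le d/8 .
\end{equation}
Points stored up to and including time $T_{k-1}$ have $u_k=0$, so $I_k$ is empty. Let a later point $x'$ be created from $x$.

If $x$ was first stored before $T_{k-1}$, then $u_k=0$ and gate $k-1$ is closed at $x$. By Lemma~\ref{l:der}(c), $u_k'=0$, and \eqref{inv} holds for $x'$. Otherwise, all samples evaluated at $x$ were drawn after $T_{k-1}$, since older samples had expired. So $x'$ differs from some point $x-c\nabla W(x)$ only in the coordinates $t_i$ with $i\in S$. By induction $|I_k(x)|\le d/4$, and Lemma~\ref{l:barrier} gives \eqref{inv} for $x'$.

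By \eqref{inv} and Lemma~\ref{l:barrier}, gate $k$ is closed at the point stored at time $T_k$. This contradiction shows that $|S|>d/8$.

\emph{Counting.} With probability at least $3/4$, the algorithm therefore draws more than $(K-1)d/8$ nonzero samples. Each draw is nonzero with probability $\pi$, independently of the past. By Wald's identity, the expected number of draws is at least $3(K-1)d/(32\pi)$. Since $d$ is within an absolute factor of $\bar r$, this is the stated bound.
\end{proof}

\begin{remark}
In this problem $f$ is Lipschitz and smooth, the variance is at most $\sigma^2$, $g$ is a strongly convex quadratic, and every lower-level iterate equals $y^*=0$. So Assumptions 4.1--4.4 and 5.1 of \citet{li2024} hold. So do Assumptions 1--4 of \citet{khanduri2021}, whose Theorem 3.2 gives an $\epsilon$-stationary point with $\tilde\OO(\epsilon^{-1.5})$ samples. For $q=2$, the restriction to transport-free algorithms therefore costs a factor of at least $\epsilon^{-1/2}$, up to logarithms.
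\end{remark}

\section{Conclusion}
For smooth samples and $r\ge1$ uncoupled noisy directions, we determined the worst-case sample complexity of the algorithms in Definition~\ref{def:tf} as a function of $\epsilon$, $r$ and $q$. Under bounded variance, the exponent of RieSBO is optimal in this class. It improves when the noise has higher moments and $r=o(1/\epsilon)$, or when the cross-derivative is bounded below on every noisy direction.

Several questions are not settled here. The hard problem has dimension of order $1/\epsilon$, so the bounds need not be tight in fixed dimension. The lower bound does not cover algorithms that keep samples after a move or generate their own tangent directions, and we prove none for $r=0$. We also did not optimize the dependence on the condition number.

\end{document}
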